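# When LDA Recovers Latent Events from a Few Long Episodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of learning latent events from a message log that has been cut into episodes and passed to latent Dirichlet allocation (LDA). Such a log has few episodes, each very long, and a continuum of event signatures may fit it exactly. We study the exact LDA posterior as the episodes grow, with the numbers of episodes, events and message types fixed. The Dirichlet parameters lie in $(0,1)$, and the main results hold for almost every full-rank truth with a given pattern of zeros.

Suppose that the number of events is known, that every message type can occur in every episode, and that differences between signature supports are either empty or not too small. We then determine the limiting support of the posterior exactly. In particular, LDA recovers the events if and only if the Dirichlet parameter of the episode weights is at most an explicit threshold computed from the pattern. Neither anchor words nor pure episodes are needed.

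For any pattern that stays rigid and of full rank when one episode or message type is deleted, LDA with small enough Dirichlet parameters recovers the events, even if it is given too many topics. Rigidity itself is necessary for every estimator. Finally, when some message probabilities vanish, we show that the posterior can abandon the truth although the signatures have disjoint supports.

## I. Introduction

A fault in a large network makes many components write messages to a common log, and several faults may be in progress at once. An operator wants to learn which events occurred, which messages each one emits, and when each was active. Satpathi, Deb, Srikant and Yan [1] proposed the algorithm CD-LDA for this task. A change-point detector (CD) cuts the log into episodes in which the set of active events is constant. LDA [2], [3] is then fitted with episodes as documents, messages as words and events as topics. They analyze the first stage and take its correctness to decide that of the whole algorithm.

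The second stage, however, runs in an unusual regime. The largest experiment in [1] has 97 million messages but only 58 episodes. With a bounded number of episodes, more data only reveal the message distribution of each episode. These distributions often have infinitely many exact decompositions into events, and the choice among them is left to the prior. We ask when that choice is the right one.

**Motivating Example:** Suppose a router fault and an authentication fault can each emit every message type. The episode distributions lie on the segment between the two signatures, and any longer segment in the probability simplex fits them equally well. Let the router fault occur alone in $k$ episodes. Moving its signature outward by $u$ gives the other event a weight of order $u$ in those episodes. A Dirichlet$(\alpha)$ prior on the weights then contributes a factor $u^{-k(1-\alpha)}$. This fails to be integrable at $0$ exactly when $\alpha\le 1-1/k$, which suggests that a sparse prior can drive the posterior to the truth without help from the likelihood.

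With more events, three difficulties arise:

- The prior density is infinite at every decomposition that has a zero entry, including many that are far from the truth.
- Zeros in the signatures and zeros in the weights interact through a matrix inverse.
- Zeros that explain why a message never appears in an episode are resolved at scale $1/n$, where $n$ is the number of messages. Other zeros are resolved only at scale $n^{-1/2}$.

### A. Contributions

All results concern the exact posterior as $n\to\infty$, with fixed dimensions, factors of full rank and Dirichlet parameters in $(0,1)$.

- *The exact limit and a sharp threshold (Theorem 1):* Assume that the number of events is known, all episode distributions are positive, and the signature supports satisfy a gap condition. For almost every truth, we find the limiting support of the posterior, the signatures that are recovered, and the threshold for full recovery. The critical value is included.

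- *General patterns (Theorems 2 and 3):* A redundant version of a condition that every estimator needs is sufficient for LDA with small Dirichlet parameters, at almost every truth. Only an upper bound on the number of events is required. If the number is known and the supports differ enough, the weights need not be generic.

- *A failure of the second stage (Proposition 1):* We give a log that obeys the modeling assumptions of [1] and on which the posterior leaves the truth, even with perfect segmentation.

### B. Context and Related Work

**Recovery of topics:** Posterior contraction and estimation rates for LDA are known when the number of documents grows [4]–[6]. Other methods rely on anchor words [7]. Chen, He, Yang and Liang [8] allow a fixed number of documents. They use a uniform prior on the weights and need the truth to be the enclosing simplex of minimum volume. Ke, Montiel Olea and Nesbit [9] stress that non-uniqueness makes LDA sensitive to its prior. Our criteria depend on the pattern of zeros and not on the sizes of the nonzero entries.

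**Singular Bayesian models:** The principle that a posterior favors the exact fits with the most nearby prior mass comes from singular learning theory [10]. Hayashi [11] computed the marginal likelihood exponent of LDA for bounded positive priors, which excludes the priors studied here. Thresholds in Dirichlet parameters are known for variational LDA [12] and for overfitted mixtures [13]. We know of no earlier characterization of recovery by the exact LDA posterior with a sparse prior and finitely many documents.

**Rigidity:** Krone and Kubjas [14] studied nonnegative factorizations through infinitesimal motions, and we use a linear version of their notion. Lemma 2(a) adapts Connelly's argument that the stresses of a generic framework are shared by equivalent frameworks [15]. Theorem 2 parallels Tanigawa's theorem on vertex-redundant rigidity [16]. The function $\psi$ below has the form of the Brascamp–Lieb dimension criterion [17], and Lemma 3 is related to the formulas for hyperplane arrangements in [18]. Hall-type counts also govern subspace identifiability [19].

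## II. Problem Statement and Preliminaries

**Events and episodes:** There are $M$ message types, $E\ge2$ events and $D$ episodes. Column $e$ of $P^*\in\mathbb R^{M\times E}$ is the signature $p_e^*$ of event $e$. Column $j$ of $\Theta^*\in\mathbb R^{E\times D}$ holds the event weights in episode $j$. Both matrices are column stochastic and have rank $E$. We call $\vartheta^*=(P^*,\Theta^*)$ the *truth* and put $Q^*=P^*\Theta^*$.

Let $\mathcal M_e$ be the support of $p_e^*$. Let $I_e$ be the set of episodes in which $e$ has positive weight, and write $I_A=\bigcup_{e\in A}I_e$. The sets $\mathcal M_e$ and $I_e$ form the *pattern*, which LDA is not told. If $P^*$ and $\Theta^*$ have $z_P$ and $z_\Theta$ zeros, the truths with this pattern form a convex set of dimension
$$d=E(M-1)+D(E-1)-z_P-z_\Theta .$$
"Almost every truth" refers to Lebesgue measure on this set.

**Data:** Let $N_{mj}$ count the messages of type $m$ assigned to episode $j$. Put $n_j=\sum_mN_{mj}$ and $n=\sum_jn_j$. We assume only that $\min_jn_j\ge cn$ with probability tending to one, and that
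$$\sum_{m,j}\Big(\sqrt{N_{mj}}-\sqrt{n_jQ^*_{mj}}\Big)^2=O_P(1).\tag{1}$$
For independent messages, (1) holds if $O_P(1)$ messages are assigned to a wrong episode. This is the accuracy of least-squares segmentation [20]. If $Q^*>0$, then $O_P(\sqrt n)$ wrong assignments are allowed, and Appendix A shows that CD achieves this.

**Problem Statement:** LDA with $K\ge E$ topics has parameter $\vartheta=(P,\Theta)$, of sizes $M\times K$ and $K\times D$. Under the prior $\Pi$ all columns are independent. Those of $P$ are symmetric Dirichlet$(\beta)$ and those of $\Theta$ are symmetric Dirichlet$(\alpha)$, with $\alpha,\beta\in(0,1)$. Writing $Q=P\Theta$, the posterior is
$$\Pi_n(d\vartheta)\propto\ell_n(\vartheta)\,\Pi(d\vartheta),\qquad \ell_n=\prod_{N_{mj}>0}\big(n_jQ_{mj}/N_{mj}\big)^{N_{mj}}.$$
A *factorization* is a parameter with $Q=Q^*$.

**Definition 1.** The posterior *concentrates on* a closed set $\mathcal L$ if $\Pi_n(U)\to1$ in probability for every open $U\supset\mathcal L$. If also $1/\Pi_n(U)=O_P(1)$ for every open $U$ that meets $\mathcal L$, then $\mathcal L$ is its *limiting support*.

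For $K=E$, LDA *recovers the truth* if the posterior concentrates on the relabelings of $\vartheta^*$. It *recovers signature $f$* if the posterior concentrates on the parameters that have $p_f^*$ as a column of $P$.

When the truth is recovered, thresholding the weights at a small level gives the sets $I_e$, and hence the start and finish times.

**Notations:** A *site* $i$ is an episode or a message type. Its vector $x_i\in\mathbb R^E$ is the corresponding column of $\Theta^*$ or row of $P^*$, and $S_i$ is the support of $x_i$. Set $t_i=1-\alpha$ for episodes and $t_i=1-\beta$ for message types. We write $\mathbb R^B$ for the vectors supported in $B$, and $\mathbf e_k$ for a unit vector.

The constants $c,C$ may depend on everything except $n$ and $\epsilon$. The relation $X_n\gtrsim b_n$ means $b_n/X_n=O_P(1)$. With entrywise square roots, let
$$\mathcal T_\epsilon=\{\vartheta:\|\sqrt Q-\sqrt{Q^*}\|\le\epsilon\}.$$
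Finally, $T(\vartheta)$ is the space of matrices $\dot P\Theta+P\dot\Theta$ in which $\dot P$ vanishes wherever $P$ does and $\dot\Theta$ vanishes wherever $\Theta$ does.

The next two lemmas are proved in Appendices B and C.

**Lemma 1.** *For every truth, the following hold.*

*(a) If a finite measure $\mu$ satisfies $\mu(\mathcal T_\epsilon)\le C\epsilon^\lambda\log^k(1/\epsilon)$ for small $\epsilon$, with $k\ge0$, then $\int\ell_n\,d\mu=O_P(n^{-\lambda/2}\log^kn)$.*

*(b) We have $\ell_n\gtrsim1$ uniformly over parameters with $|Q_{mj}-Q^*_{mj}|\le Cn^{-1/2}$ where $Q^*_{mj}>0$, and $c/n\le Q_{mj}\le C/n$ where $Q^*_{mj}=0$.*

*(c) We have $\int\ell_n\,d\Pi\gtrsim n^{-d/2-\alpha(z_\Theta+(K-E)D)-\beta z_P}$.*

By Lemma 1 and compactness, the posterior concentrates on $\mathcal L$ as soon as each factorization outside $\mathcal L$ has a neighborhood whose posterior mass tends to zero.

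**Lemma 2.** *For almost every truth, the following hold.*

*(a) $T(\vartheta^*)\subset T(\vartheta)$ for every $K$ and every factorization $\vartheta$.*

*(b) Let $Y\subset\mathbb R^E$ be a subspace, and let $B$ be the union of the supports of its elements. Among the episodes with $S_i\cap B\neq\emptyset$, at most $|B|-\dim Y$ have $x_i\perp Y$. The same holds for message types, with an exceptional set that involves only $P^*$.*

## III. Analysis of LDA

### A. The limit of the posterior

Let $R_e=\{f:\mathcal M_e\subset\mathcal M_f\}$ and $\mathcal F_e=\{A:e\in A\subset R_e\}$. The function
$$\phi(A)=(1-\alpha)|I_A|-|A|$$
is submodular, so it has a smallest minimizer $A_e$ on $\mathcal F_e$. These sets have a closure property:
$$\text{if }A\text{ minimizes }\phi\text{ on }\mathcal F_e\text{ and }f\in A,\text{ then }A_f\subset A.\tag{2}$$
Indeed, $A\cup A_f\in\mathcal F_e$ and $A\cap A_f\in\mathcal F_f$, so submodularity gives $\phi(A\cap A_f)\le\phi(A_f)$.

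By (2), the space $\mathfrak g=\{G\in\mathbb R^{E\times E}:G_{ef}=0\text{ unless }f\in A_e\}$ is closed under products and inverses. Let $\mathcal L$ consist of the factorizations $(P^*G^{-1},G\Theta^*)$ with $G\in\mathfrak g$, together with their relabelings. Define
$$\alpha^*=1-\max_{e}\ \max_{A\in\mathcal F_e,\ A\ne\{e\}}\ \frac{|A|-1}{|I_A|-|I_e|}.$$
An empty maximum is $0$, and a zero denominator gives $\infty$.

**Theorem 1.** *Let $K=E$ and $Q^*>0$. Assume the gap condition*
$$(1-\beta)\,|\mathcal M_e\setminus\mathcal M_f|>E-1\quad\text{whenever }\mathcal M_e\not\subset\mathcal M_f.\tag{3}$$
*Then the following hold for almost every truth.*

*(a) The limiting support of the posterior is $\mathcal L$.*

*(b) LDA recovers signature $f$ if and only if $f\notin A_e$ for all $e\ne f$.*

*(c) LDA recovers the truth if and only if $\alpha\le\alpha^*$. If $\alpha<\alpha^*$ and $r_n\to\infty$, then the posterior mass within $r_n/\sqrt n$ of the relabelings of $\vartheta^*$ tends to one in probability.*

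**Remark 1.** The proof bounds the prior mass near each factorization and compares all these bounds through one minimization over subspaces. Lemmas 3–6 are stated where they are needed and proved in Appendices D–G. Lemmas 3 and 4 use neither (3) nor $Q^*>0$.

*Proof.* Put $\nu=E(E-1)$ and $d_0=E(M-1)+D(E-1)-\nu$. Since $Q^*$ has rank $E$, every factorization equals
$$G\cdot\vartheta^*=(P^*G^{-1},G\Theta^*)$$
for a unique invertible $G$ in the $\nu$-dimensional affine space $\mathcal A=\{G:\mathbf 1^TG=\mathbf 1^T\}$.

Let $\rho_i(G)=G$ for episodes and $\rho_i(G)=G^{-T}$ for message types. The entry of $G\cdot\vartheta^*$ at position $z=(i,e)$ is $\xi_z(G)=(\rho_i(G)x_i)_e$. Let $Z(G)$ be the set of positions where this entry vanishes, and let $Z^*=Z(I)$. For $z=(i,e)$ put $t_z=t_i$. For $F\subset Z(G)$, write
$$F_i=\{e:(i,e)\in F\},\qquad t(F)=\sum_{z\in F}t_z .$$
Let $\operatorname{rk}_GF$ be the rank of the differentials $d\xi_z$, $z\in F$, at $G$. Define
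$$s(G)=\max_{F\subset Z(G)}\big(t(F)-\operatorname{rk}_GF\big),$$
and let $h(G)+1$ be the largest number of maximizers that form a chain under inclusion.

**Lemma 3.** *For every truth, each factorization $G\cdot\vartheta^*$ has a neighborhood $U$ such that, for small $\epsilon$,*
$$\Pi(U\cap\mathcal T_\epsilon)\le C\epsilon^{d_0-s(G)}\log^{h(G)}(1/\epsilon).$$

We next bound $s(G)$ by a quantity that depends only on the truth. For $\gamma\in\mathbb R^{E\times E}$, let $J_i\gamma=\gamma x_i$ for episodes and $J_i\gamma=-\gamma^Tx_i$ for message types. Let $L_i\gamma$ be the orthogonal projection of $J_i\gamma$ onto $\mathbb R^{S_i^c}$. Let $\mathbb H$ be the space of matrices with zero diagonal. For a subspace $\Gamma\subset\mathbb H$, set
$$\psi(\Gamma)=\sum_it_i\dim L_i\Gamma-\dim\Gamma .$$

**Lemma 4.** *Assume the conclusions of Lemma 2, and fix a factorization $G\cdot\vartheta^*$. There are subspaces $\Gamma_F\subset\mathbb H$, decreasing in $F\subset Z(G)$, such that*
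$$t(F)-\operatorname{rk}_GF\le t(Z^*)-\nu-\psi(\Gamma_F).$$
*If equality holds, then*
$$\rho_i(G)^T\,\mathbb R^{F_i}=\mathbb R^{S_i^c}\cap(L_i\Gamma_F)^\perp\quad\text{for every site }i.\tag{4}$$

Call a subspace *standard* if it has the form $\{\gamma\in\mathbb H:\gamma_{ef}=0\text{ unless }f\in A'_e\}$, where each $A'_e$ minimizes $\phi$ on $\mathcal F_e$. The choice $A'_e=A_e$ gives $\Gamma_0=\mathfrak g\cap\mathbb H$.

**Lemma 5.** *Assume (3) and the conclusions of Lemma 2. Standard subspaces minimize $\psi$, and every minimizer contains $\Gamma_0$. For each chain of minimizers there is a chain of standard subspaces with the same dimensions.*

Let $s^*=t(Z^*)-\nu-\min\psi$, and let $h+1$ be the largest size of a chain of minimizers of $\psi$.

**Lemma 6.** *Under the assumptions of Lemma 5, every open $U$ that meets $\mathcal L$ satisfies, for small $\epsilon$,*
$$\Pi\big(U\cap\{\|Q-Q^*\|\le C\epsilon\}\big)\ge c\,\epsilon^{d_0-s^*}\log^h(1/\epsilon).$$

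**Proof of (a):** Lemma 4 gives $s(G)\le s^*$. If $s(G)=s^*$, then each maximizer $F$ satisfies (4) and $\Gamma_F$ minimizes $\psi$. By (4), $\Gamma_F$ determines $F$, so $h(G)\le h$.

We claim that $s(G)=s^*$ and $h(G)=h$ together force $G\cdot\vartheta^*\in\mathcal L$. A longest chain of minimizers contains $\Gamma_0$, so (4) holds for some $F$ with $\Gamma_F=\Gamma_0$.

For a message type $m$, we have $L_m\Gamma_0=0$. For an episode $j$, we have $L_j\Gamma_0=\mathbb R^{S_j^+\setminus S_j}$, where $S_j^+=\{e:A_e\cap S_j\neq\emptyset\}$. Hence (4) becomes
$$G\,\mathbb R^{S_j^+}=\mathbb R^{F_j^c},\qquad G\,\mathbb R^{S_m^c}=\mathbb R^{F_m}.\tag{5}$$
Let $B_f$ be the intersection of all the sets $S_j^+$ and $S_m^c$ that contain $f$. By (5), $G\,\mathbb R^{B_f}=\mathbb R^{B'_f}$ for some set $B'_f$.

Since $G$ is invertible, corresponding intersections of the families $(B_f)$ and $(B'_f)$ have equal sizes. By inclusion–exclusion, one permutation carries every $B'_f$ to $B_f$. After relabeling, column $f$ of $G$ is therefore supported in $B_f$.

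Now let $e\in B_f$. The sets $S_m^c$ give $\mathcal M_e\subset\mathcal M_f$, so $A_e\cup A_f\in\mathcal F_e$. The sets $S_j^+$ give $I_{A_f}\subset I_{A_e}$, so
$$\phi(A_e\cup A_f)=\phi(A_e)-|A_f\setminus A_e|.$$
As $A_e$ is a minimizer, $f\in A_e$. Thus $G\in\mathfrak g$, which proves the claim.

Put $b_n=n^{-(d_0-s^*)/2}\log^hn$. By Lemmas 1(a) and 3, $\int\ell_n\,d\Pi=O_P(b_n)$, and each factorization outside $\mathcal L$ has a neighborhood that contributes $o_P(b_n)$. Since $Q^*>0$, Lemmas 1(b) and 6 show that every open set meeting $\mathcal L$ contributes $\gtrsim b_n$. This proves (a).

**Proof of (b):** If $f$ lies in no other $A_e$, then column $f$ of every matrix in $\mathfrak g\cap\mathcal A$ is $\mathbf e_f$. Every point of $\mathcal L$ then has $p_f^*$ as a signature.

Suppose instead that $f\in A_e$ with $e\neq f$. Take $G^{-1}=I+\tau(\mathbf e_f-\mathbf e_e)\mathbf e_f^T$ with small $\tau>0$. Then $G\in\mathfrak g$ is nonnegative. The only signature that changes is $p^*_f$, which becomes $p_f^*+\tau(p_f^*-p_e^*)$. This is nonnegative because $\mathcal M_e\subset\mathcal M_f$. We obtain a point of $\mathcal L$ with no signature equal to $p_f^*$, so by (a) that signature is not recovered.

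**Proof of (c):** The inequality $\alpha\le\alpha^*$ says exactly that $A_e=\{e\}$ for all $e$. The first assertion follows from (a) and (b).

If $\alpha<\alpha^*$, Lemma 5 shows that $\{0\}$ is the only minimizer of $\psi$. By Lemma 4, $Z^*$ is then the only maximizer at $G=I$, and it has rank $\nu$. Hence $\|G-I\|\le C\max_{z\in Z^*}|\xi_z(G)|$ for $G\in\mathcal A$ near $I$.

Repeat the proof of Lemma 3 at $I$ for the measure $\|\vartheta-\vartheta^*\|^\kappa\,\Pi(d\vartheta)$. The integrand in (8) gains a factor of at most $C\sum_{z\in Z^*}(|\xi_z|+\epsilon)^\kappa$. Each term of this sum lowers one exponent $t_z$ by $\kappa$, and for small $\kappa>0$ the set $Z^*$ remains the only maximizer. Therefore
$$\int_U\|\vartheta-\vartheta^*\|^\kappa\,d\Pi_n=O_P(n^{-\kappa/2}).$$
Markov's inequality gives the rate. ∎

### B. General patterns and an unknown number of events

**Definition 2.** A *motion* is a matrix $\gamma$ such that $P^*\gamma$ vanishes wherever $P^*$ does and $\gamma\Theta^*$ vanishes wherever $\Theta^*$ does. Equivalently, $L_i\gamma=0$ for all $i$. The truth is *rigid* if every motion is diagonal. It is *redundantly rigid* if, after any one site is deleted, both factors still have rank $E$ and the pair is still rigid.

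These are rank conditions, so each holds almost everywhere or almost nowhere on a given pattern. We therefore apply both terms to patterns.

**Theorem 2.** *(a) Suppose the pattern is not rigid and the episodes are independent multinomial samples of given sizes. Then any estimator of $\vartheta^*$, even one that is told the pattern, is consistent only on a null set of truths.*

*(b) Suppose the pattern is redundantly rigid, $K\ge E$, and $K(\alpha D+\beta M)\le1/2$. For almost every truth, the posterior concentrates on the parameters that satisfy*
$$\sum_{k=1}^K\theta_{kj}\,\delta_{p_k}=\sum_{e=1}^E\theta^*_{ej}\,\delta_{p^*_e}\quad\text{for every episode }j.\tag{6}$$

*(c) Suppose the pattern is redundantly rigid, $K=E$, $Q^*>0$, and $\alpha,\beta\le E^{-2}$. Then LDA recovers almost every truth.*

**Remark 2.** Equation (6) says that every topic in use is a true signature. Dropping unused topics and merging duplicates gives the number of events, their signatures and their active episodes. These are the three outputs sought in [1].

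*Proof.* Since both factors have full rank,
$$\dot P\Theta^*+P^*\dot\Theta=0\iff(\dot P,\dot\Theta)=(-P^*\gamma,\gamma\Theta^*)\text{ for some }\gamma.\tag{7}$$
Such a pair preserves the pattern and the column sums exactly when $\gamma$ is a motion with $\mathbf 1^T\gamma=0$. Any motion can be given zero column sums by subtracting a diagonal matrix. So, on the set of truths with the given pattern, the map $\vartheta\mapsto Q$ has injective differential exactly at the rigid points.

**Proof of (a):** Outside a closed null set, this map has constant rank less than $d$. Its fibers there are manifolds of positive dimension. All points of a fiber generate the same data, so an estimator is consistent, up to relabeling, at only finitely many of them. Fubini's theorem in local coordinates gives the assertion.

**Proof of (b):** Let $\vartheta=(P,\Theta)$ be a factorization. Consider perturbations that preserve its zeros and its column sums. Their image under $dQ$ is $\{X\in T(\vartheta):\mathbf 1^TX=0\}$. To see this, replace $(\dot P,\dot\Theta)$ by $(\dot P-P\Lambda,\dot\Theta+\Lambda\Theta)$ with $\Lambda=\operatorname{diag}(\mathbf 1^T\dot P)$. The image has dimension $r=\dim T(\vartheta)-D$. At the truth, $r=d$.

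Choose local coordinates by omitting one positive entry from each column. Select $r$ positive coordinates on which $dQ$ is injective. In a small box $U$ around $\vartheta$, once the other coordinates are fixed, membership in $\mathcal T_\epsilon$ confines these $r$ coordinates to a set of diameter $C\epsilon$. The prior density is bounded by an integrable function of the other coordinates. Hence $\Pi(U\cap\mathcal T_\epsilon)\le C\epsilon^r$.

If $T(\vartheta)\ne T(\vartheta^*)$, Lemma 2(a) gives $r\ge d+1$. Also $\alpha(z_\Theta+(K-E)D)+\beta z_P<1/2$. Lemma 1 then gives $\Pi_n(U)\to0$. It remains to show that $T(\vartheta)=T(\vartheta^*)$ implies (6).

Suppose a matrix $\dot P\Theta^*+P^*\dot\Theta$ in $T(\vartheta^*)$ vanishes outside column $j$. Apply (7) with episode $j$ deleted. Redundant rigidity gives $\dot P=-P^*\gamma$ with $\gamma$ diagonal. Column $j$ therefore lies in $P^*\mathbb R^{S_j}$. Symmetrically, if a matrix in $T(\vartheta^*)$ vanishes outside row $m$, that row is $w^T\Theta^*$ with $w\in\mathbb R^{S_m}$.

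Now let topic $k$ have a nonzero row of weights $\theta_{k\cdot}$. The space $T(\vartheta)$ contains $p_k\mathbf e_j^T$ whenever $\theta_{kj}>0$, and it contains $\mathbf e_m\theta_{k\cdot}$ whenever $P_{mk}>0$. So $p_k=P^*u$ and $\theta_{k\cdot}=w^T\Theta^*$, where
$$\theta_{kj}>0\Rightarrow u\in\mathbb R^{S_j},\qquad P_{mk}>0\Rightarrow w\in\mathbb R^{S_m}.$$
These conditions say that $uw^T$ is a motion. It is therefore diagonal. It also has rank one, so $u$ is a multiple of some $\mathbf e_f$, and $p_k=p_f^*$. Linear independence of the true signatures now gives (6).

**Proof of (c):** Let $\Gamma\subset\mathbb H$ be nonzero. By rigidity, some $L_i\Gamma$ is nonzero. By redundant rigidity, the remaining maps are jointly injective on $\mathbb H$. Hence
$$\psi(\Gamma)\ge(1-E^{-2})(\dim\Gamma+1)-\dim\Gamma>0.$$
So $s^*=t(Z^*)-\nu$, and the $\epsilon$-ball around $\vartheta^*$ has prior mass at least $c\,\epsilon^{d_0-s^*}$. By Lemmas 1, 3 and 4, we need only consider $G$ with $s(G)=s^*$.

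For such $G$, (5) holds with $S_j$ in place of $S_j^+$. Define $B_f$ accordingly. If $e\in B_f$, then $\mathbf e_e\mathbf e_f^T$ is a motion, so $e=f$. Thus $G$ maps coordinate axes to coordinate axes. Since $G\in\mathcal A$, it is a permutation matrix. ∎

### C. Weights that are not generic

Almost-everywhere statements exclude exact relations among the weights, such as those that arise when each event emits messages at a fixed rate. If the supports differ enough, the weights can be arbitrary.

**Theorem 3.** *Let $K=E$ and $\Delta=\min_{e\ne f}|\mathcal M_e\setminus\mathcal M_f|$. Suppose $(1-\beta)\Delta\ge E(\beta M+4D)$. Then LDA recovers the truth for almost every $P^*$ with these supports and every $\Theta^*$ of rank $E$.*

*Proof.* Let $G\cdot\vartheta^*$ be a factorization in which $G$ is not a permutation. After relabeling, $G^{-1}$ has no zero on its diagonal and has a nonzero entry off it.

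If a column of $G^{-1}$ has support $B$, then by Lemma 2(b) the corresponding signature has at most $M-|\bigcup_{e\in B}\mathcal M_e|+E-1$ zeros. So $P^*G^{-1}$ has at most $z_P-\Delta+\nu$ zeros, and
$$s(G)\le ED+(1-\beta)(z_P-\Delta)+\nu .$$
Since $d=d_0+\nu-z_P-z_\Theta$, it follows that
$$d_0-s(G)-(d+2\alpha z_\Theta+2\beta z_P)\ge(1-\beta)\Delta-\beta z_P-2ED-2\nu>0.$$
Lemmas 1 and 3 complete the proof. ∎

## IV. Examples

### A. A fault that travels around a ring

Index $E\ge5$ events cyclically. Take the $2E$ episodes with active sets $\{e,e+1\}$ and $\{e,e+1,e+2\}$, and let all signatures have full support. There are no anchor words and no pure episodes. Every sufficiently small enlargement of the simplex of signatures fits the data exactly.

Each $I_e$ is an arc of five episodes, and successive arcs are shifted by two. Hence $|I_A|\ge\min(2E,2|A|+3)$, with equality when $|A|$ is $1$ or $E$. This gives
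$$\alpha^*=\frac{E-4}{2E-5}.$$
For example, LDA recovers 20 generic events from 40 episodes exactly when $\alpha\le16/35$.

The lower bound on $|I_A|$ is concave in $|A|$, so above the threshold every $A_e$ contains all events. The limiting support is then the whole set of factorizations, and no signature is recovered.

### B. Faults over a background

Suppose a background event is always active and can emit every message type. Suppose also that no other support contains another, and that (3) holds. Then $Q^*>0$ and $\alpha^*=1-1/k$, where $k$ is the least number of episodes in which some given fault is inactive. For $\alpha\le1/2$, two such episodes per fault suffice at almost every truth.

### C. A log on which LDA abandons the truth

Under the assumptions of Theorem 1, the truth always lies in the limiting support. This can fail when $Q^*$ has zeros.

**Proposition 1.** *Let three events have disjoint supports of sizes $k,k,M'$, where $k\ge2$ and*
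$$\beta M'>k-1+6k\beta+10\alpha .$$
*Let four episodes have active sets $\{1,2\},\{1,2,3\},\{2,3\},\{3\}$, and suppose $\theta^*_{11}\theta^*_{22}>\theta^*_{12}\theta^*_{21}$. With $K=3$, some neighborhood of the relabelings of $\vartheta^*$ has posterior mass tending to zero in probability.*

*Proof.* Disjoint supports make the truth rigid. For $m\in\mathcal M_3$ we have $Q^*_{m1}=0$. Near the truth, membership in $\mathcal T_\epsilon$ therefore forces $P_{m1},P_{m2}\le C\epsilon^2$. Add these $2M'$ constraints to the box estimate in the proof of Theorem 2(b). This gives $\Pi(U\cap\mathcal T_\epsilon)\le C\epsilon^{d+4\beta M'}$, so
$$\int_U\ell_n\,d\Pi=O_P(n^{-d/2-2\beta M'}).$$

Now replace $p_1^*$ by the message distribution of episode 1. The inequality on the weights makes this a factorization. Its pattern has dimension $d+k-1$, with $2M'+3k$ zeros in $P$ and five zeros in $\Theta$.

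Topic 2 is now absent from episode 1. So the $M'$ entries $P_{m2}$, $m\in\mathcal M_3$, may range over $[n^{-1/2},2n^{-1/2}]$. Let the other zeros range over $[1/n,2/n]$, and let the positive free coordinates vary by $n^{-1/2}$. Lemma 1(b) applies on this set and gives
$$\int\ell_n\,d\Pi\gtrsim n^{-(d+k-1)/2-3\beta M'/2-3k\beta-5\alpha}.$$
By the assumption on $M'$, this is of larger order than the previous bound. ∎

With $\alpha=0.1$, $\beta=0.01$ and $k=3$, a vocabulary of 325 message types is enough. Condition (3) holds in this case, so positivity cannot be dropped from Theorem 1. The pattern is also redundantly rigid, so a restriction of the form $\beta=O(1/M)$ is necessary in Theorem 2(b).

## V. Conclusions and Future Work

With few long episodes, correct segmentation does not by itself make CD-LDA correct. Recovery also depends on the pattern of zeros and on the Dirichlet parameters. For generic truths with positive episode distributions, a known number of events and the gap condition, we determined this dependence exactly. For other patterns we gave a necessary condition and, for small Dirichlet parameters, a sufficient condition that asks for one spare site.

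Our results are asymptotic, and their constants depend on the truth. They say nothing about the mixing time of a Gibbs sampler. Finite-sample bounds remain open, as does the exact limit when $Q^*$ has zeros.

## Appendix A: The Accuracy of CD

Suppose the pairs (message, inter-arrival time) are independent, identically distributed within each episode, and of finite variance. Suppose the episodes occupy fixed fractions of the log and consecutive columns of $Q^*$ differ. Run CD with a small fixed threshold, searching only over splits that leave a small fixed fraction of the log on each side. We show that it finds exactly the change points, with probability tending to one and with error $O_P(\sqrt n)$.

Take a segment between true episode boundaries and rescale it to $[0,1]$. Let $S(u)$ be the expected normalized CUSUM of the vectors (indicator of the message type, inter-arrival time). It vanishes at $0$ and $1$ and is linear between boundaries. By Kolmogorov's inequality, the statistic of [1] is uniformly within $O_P(n^{-1/2})$ of
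$$V(u)=\frac{\|S(u)\|_1}{u(1-u)}$$
on the search range. If the segment contains no change point, then $V=0$ and CD stops.

Otherwise let $V^*=\sup V>0$, and let $u_1<u_2$ be consecutive boundaries. The function
$$V^*u(1-u)-V^*(u-u_1)(u_2-u)-\|S(u)\|_1$$
is concave on $[u_1,u_2]$ and nonnegative at both ends. Hence
$$V^*-V(u)\ge V^*\,\frac{(u-u_1)(u_2-u)}{u(1-u)}.$$
So $V^*$ is attained at a change point, and the selected split is within $O_P(n^{-1/2})$ of a change point. Moving the ends of a segment by $O_P(\sqrt n)$ messages changes the statistic by $O_P(n^{-1/2})$. The argument therefore applies at each of the finitely many recursive calls. ∎

## Appendix B: Proof of Lemma 1

Let $\hat q_j$ be the empirical distribution of episode $j$, and let $q_j$ be column $j$ of $Q$. Then $-\log\ell_n=\sum_jn_j\mathrm{KL}(\hat q_j\|q_j)$.

(a) We have
$$\mathrm{KL}(\hat q\|q)\ge\|\sqrt{\hat q}-\sqrt q\|^2\ge\tfrac12\|\sqrt q-\sqrt{q^*}\|^2-\|\sqrt{\hat q}-\sqrt{q^*}\|^2 .$$
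By (1), $\ell_n\le O_P(1)\exp(-cn\|\sqrt Q-\sqrt{Q^*}\|^2)$, uniformly in $\vartheta$. The $\mu$-integral of the exponential equals $\int_0^\infty e^{-v}\mu(\mathcal T_{\sqrt{v/(cn)}})\,dv$, which has the stated order.

(b) Use $\mathrm{KL}(\hat q\|q)\le\sum_m(\hat q_m-q_m)^2/q_m$. By (1), $\hat q_{mj}-Q^*_{mj}$ is $O_P(n^{-1/2})$ where $Q^*_{mj}>0$ and $O_P(1/n)$ elsewhere. Every term is therefore $O_P(1/n)$.

(c) Let the zeros of the truth, and all weights of the $K-E$ extra topics, range over $[1/n,2/n]$. Let the $d$ positive free coordinates vary by $n^{-1/2}$, and leave the extra signatures unrestricted. This set has prior mass of the stated order, and (b) applies on it. ∎

## Appendix C: Proof of Lemma 2

(a) First drop the column normalizations. Let $X$ be the open orthant of pairs with the true pattern, and let $X'$ be the orthant of pairs with any one fixed pattern on $K$ topics. The set
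$$\{(x,x')\in X\times X':Q(x)=Q(x')\}$$
is semialgebraic, hence a finite union of smooth manifolds [21, Prop. 2.9.10]. By Sard's theorem, almost every $x$ is a regular value of the projection of each manifold to $X$.

At such an $x$, and at any $(x,x')$ in the set, every tangent vector $\dot x$ lifts to a tangent vector $(\dot x,\dot x')$. Differentiating $Q(x)=Q(x')$ gives $T(x)\subset T(x')$. There are only countably many choices of $X'$.

The conclusion is invariant under $(P,\Theta)\mapsto(P\Lambda,\Lambda^{-1}\Theta\Lambda')$ for positive diagonal $\Lambda,\Lambda'$. These maps identify $X$ with the product of the set of normalized truths and an orthant. Fubini's theorem gives the assertion for normalized truths.

(b) A minor of either factor is a nonzero polynomial exactly when its support contains a perfect matching. Column normalization does not affect whether it vanishes. So almost everywhere, the rank of every submatrix is the size of a largest matching in its support.

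Restrict the vectors $x_i$ in question to $B$. Suppose the restrictions are dependent, and take a minimal dependent family, of size $k\ge2$. By Hall's theorem its supports cover a set $B'\subset B$ of size $k-1$, so the family spans $\mathbb R^{B'}$. Then $Y\perp\mathbb R^{B'}$, which contradicts the definition of $B$. The restrictions are thus independent. They lie in $\mathbb R^B\cap Y^\perp$, which has dimension $|B|-\dim Y$. ∎

## Appendix D: Proof of Lemma 3

Call the given matrix $G_0$, and put $Z=Z(G_0)$. The differentials $d\xi_z$, $z\in Z$, vanish on the directions $\Lambda G_0$ with $\Lambda$ diagonal. These directions are complementary to the tangent space of $\mathcal A$, so all ranks can be computed on $\mathcal A$.

Choose a small neighborhood $V\subset\mathcal A$ of $G_0$ on which $|\xi_z|\le1$ for $z\in Z$. Shrink it so that every subfamily of these functions with independent differentials at $G_0$ is part of a chart with Jacobian bounded away from zero.

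Let $\Theta^+$ be a right inverse of $\Theta^*$. For $\vartheta\in U\cap\mathcal T_\epsilon$ with $U$ small, put $G=\Theta\Theta^+$. Then $G\in\mathcal A$ and $G$ is close to $G_0$. From $\|P\Theta-Q^*\|\le2\epsilon$ we get $PG=P^*+O(\epsilon)$, and then $P(\Theta-G\Theta^*)=O(\epsilon)$. Thus $\vartheta=G\cdot\vartheta^*+O(\epsilon)$.

The same estimate holds throughout an $\epsilon$-ball of matrices in $V$, of volume $c\epsilon^\nu$. By Fubini's theorem,
$$\Pi(U\cap\mathcal T_\epsilon)\le C\epsilon^{-\nu}\int_V\Pi\big(\mathrm{Ball}(G\cdot\vartheta^*,C\epsilon)\big)\,dG\le C\epsilon^{d_0}\int_V\prod_{z\in Z}(|\xi_z(G)|+\epsilon)^{-t_z}\,dG.\tag{8}$$
The second step uses two facts. Locally, the prior density is comparable to $\prod_{z\in Z}\vartheta_z^{-t_z}$. Also, for $0<t<1$, the integral of $y^{-t}$ over $\{y>0:|y-u|\le C\epsilon\}$ is $O(\epsilon(|u|+\epsilon)^{-t})$.

Let $L=\lceil\log_2(1/\epsilon)\rceil$. For $|u|\le1$,
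$$(|u|+\epsilon)^{-t}\le2\sum_{k=0}^L2^{kt}\,\mathbf 1\{|u|\le2^{-k}\}.$$
Expand the product in (8) accordingly. A choice of indices $(k_z)$ corresponds to the chain $F^{(l)}=\{z:k_z\ge l\}$, $1\le l\le L$. Choosing nested bases of these sets shows that
$$\operatorname{vol}\{G\in V:|\xi_z|\le2^{-k_z}\text{ for all }z\}\le C\,2^{-\sum_l\operatorname{rk}F^{(l)}}.$$
The last integral in (8) is therefore at most
$$C\sum_{F^{(1)}\supset\dots\supset F^{(L)}}\ \prod_{l=1}^L2^{\,t(F^{(l)})-\operatorname{rk}F^{(l)}}.$$

A term is determined by its distinct sets, for which there are boundedly many choices, and by their multiplicities. Factor out $2^{Ls(G_0)}$. The multiplicities of the sets that are not maximizers give convergent geometric series. The at most $h(G_0)+1$ maximizers then have multiplicities with a prescribed sum, which leaves at most $(L+1)^{h(G_0)}$ choices. This gives the stated bound. ∎

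## Appendix E: Proof of Lemma 4

Along $G(I+\tau\gamma)$, the vector $\rho_i(G)x_i$ has derivative $\rho_i(G)J_i\gamma$. A linear relation among the $d\xi_z$, $z\in F$, has coefficient vectors $y_i\in\mathbb R^{F_i}$. With $v_i=\rho_i(G)^Ty_i$, the relation reads
$$\sum_i\langle v_i,J_i\gamma\rangle=0\quad\text{for all }\gamma.\tag{9}$$
We first show that every such relation satisfies
$$v_i\in\mathbb R^{S_i^c}\quad\text{for all }i.\tag{10}$$

Take any perturbation $\dot x_i\in\mathbb R^{S_i}$ of the truth. By Lemma 2(a), some perturbation $(\dot x'_i)$ of $G\cdot\vartheta^*$ vanishes on $Z(G)$ and gives the same first-order change in $Q$. The perturbation $(\rho_i(G)^{-1}\dot x'_i)$ of $\vartheta^*$ gives that change as well. By (7), there is a single $\gamma$ with
$$\rho_i(G)^{-1}\dot x'_i-\dot x_i=J_i\gamma\quad\text{for all }i.$$
Pair this with $v_i$ and sum over $i$. Since $\langle y_i,\dot x'_i\rangle=0$, equation (9) gives $\sum_i\langle v_i,\dot x_i\rangle=0$. This proves (10).

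Put
$$W_i=\rho_i(G)^T\mathbb R^{F_i}\cap\mathbb R^{S_i^c},\qquad\Gamma_F=\{\gamma\in\mathbb H:L_i\gamma\perp W_i\text{ for all }i\}.$$
Then $\Gamma_F$ decreases in $F$. Each $L_i$ vanishes on diagonal matrices. So by (9) and (10), the relations form the kernel of the map
$$\bigoplus_iW_i\to\mathbb H^*,\qquad(v_i)\mapsto\sum_i\langle v_i,L_i\,\cdot\,\rangle .$$
Its image is the annihilator of $\Gamma_F$. Hence $|F|-\operatorname{rk}_GF=\sum_i\dim W_i-\nu+\dim\Gamma_F$.

We have $|F_i|\ge\dim W_i$ and $W_i\subset\mathbb R^{S_i^c}\cap(L_i\Gamma_F)^\perp$. Therefore
$$\begin{aligned}t(F)-\operatorname{rk}_GF&=\sum_i\big(\dim W_i-(1-t_i)|F_i|\big)-\nu+\dim\Gamma_F\\&\le\sum_it_i\dim W_i-\nu+\dim\Gamma_F\\&\le\sum_it_i\big(|S_i^c|-\dim L_i\Gamma_F\big)-\nu+\dim\Gamma_F .\end{aligned}$$
The last line equals $t(Z^*)-\nu-\psi(\Gamma_F)$. Since $0<t_i<1$, equality throughout forces (4). ∎

## Appendix F: Proof of Lemma 5

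Let $\mathcal I$ be a set of sites of one kind, and let $0<t<1$. With $Y$ and $B$ as in Lemma 2(b), that lemma gives
$$t\,|\{i\in\mathcal I:x_i\not\perp Y\}|-\dim Y\ \ge\ t\,|\{i\in\mathcal I:S_i\cap B\ne\emptyset\}|-|B|,\tag{11}$$
with equality exactly when $Y=\mathbb R^B$.

Each function $\Gamma\mapsto\dim L_i\Gamma$ is increasing and submodular. Thus $\psi$ is submodular, and so is the function $\psi_P$ obtained by omitting its episode terms. For each of them, the minimizers are closed under sums and intersections. Let
$$\mathbb H_R=\{\gamma\in\mathbb H:\gamma_{ef}=0\text{ unless }f\in R_e\}.$$

**Step 1: every minimizer of $\psi$ lies in $\mathbb H_R$.** The function $\psi_P$ is unchanged when the columns of all matrices are rescaled. Its largest minimizer $\Gamma_P$ is therefore a direct sum of subspaces $Y_f$, one in each column $f$.

The contribution of $Y_f$ to $\psi_P$ is the left side of (11), with $t=1-\beta$ and $\mathcal I=\mathcal M_f^c$. If its support contained an $e$ with $\mathcal M_e\not\subset\mathcal M_f$, this contribution would be positive by (3). Replacing $Y_f$ by zero would then lower $\psi_P$. Hence $\Gamma_P\subset\mathbb H_R$.

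If $\Gamma\not\subset\Gamma_P$, then $\Gamma+\Gamma_P$ does not minimize $\psi_P$. Submodularity gives $\psi_P(\Gamma\cap\Gamma_P)<\psi_P(\Gamma)$. The episode terms are increasing, so also $\psi(\Gamma\cap\Gamma_P)<\psi(\Gamma)$. This proves Step 1.

**Step 2: reduction to standard subspaces.** On $\mathbb H_R$, the maps $L_m$ of the message types vanish. There $\psi$ is unchanged by rescaling rows.

For $\Gamma\subset\mathbb H_R$, let $\bar\Gamma$ be the limit of $\operatorname{diag}(\tau,\tau^2,\dots,\tau^E)\,\Gamma$ as $\tau\to0$. It is spanned by the matrices obtained from elements of $\Gamma$ by keeping only their first nonzero row. This operation preserves dimensions and inclusions. Since rank cannot increase in a limit, $\psi(\bar\Gamma)\le\psi(\Gamma)$.

The space $\bar\Gamma$ is a direct sum of subspaces $Y_e$, one in each row. The contribution of $Y_e$ to $\psi$ is the left side of (11), with $t=1-\alpha$ and $\mathcal I=I_e^c$. It is at least $\phi(B\cup\{e\})-\phi(\{e\})$, with equality exactly when $Y_e=\mathbb R^B$.

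It follows that standard subspaces minimize $\psi$, and that $\bar\Gamma$ is standard whenever $\Gamma$ is a minimizer. This gives the assertion about chains. It also shows that no minimizer has smaller dimension than $\Gamma_0$. For any minimizer $\Gamma$, the intersection $\Gamma\cap\Gamma_0$ is a minimizer, so it equals $\Gamma_0$. ∎

## Appendix G: Proof of Lemma 6

By Lemma 5 there is a chain $\Gamma_0\subsetneq\dots\subsetneq\Gamma_h$ of standard subspaces. Let $\Gamma_k$ have dimension $r_k$ and be given by sets $A_e^k$, so that $A_e^0=A_e$. Let $F^k$ consist of the zero positions of $P^*$ and the episode positions $(j,e)$ with $A_e^k\cap S_j=\emptyset$. Then $t(F^k)=t(Z^*)-\sum_it_i\dim L_i\Gamma_k$, so
$$t(F^k)+r_k=s^*+\nu\quad\text{for all }k.\tag{12}$$
Every invertible $G\in\mathfrak g$ has $F^0\subset Z(G)$. By symmetry, we may assume that $U$ contains a factorization $G\cdot\vartheta^*$ with $G\in\mathfrak g$.

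**Step 1: we may assume $Z(G)=F^0$.** By Lemma 4 and (12), $\operatorname{rk}_GF^0\ge\nu-r_0$, which is the codimension of $\mathfrak g$. So the common kernel of the $d\xi_z$, $z\in F^0$, is exactly $\mathfrak g$.

In any relation among the differentials indexed by $Z(G)$, equation (10) gives $y_m\in G\,\mathbb R^{S_m^c}=\mathbb R^{S_m^c}$ for each message type $m$. The signature zeros outside $F^0$ therefore occur in no relation. Hence some direction $\dot G$ increases each of them at rate one and has derivative zero on the rest of $Z(G)$. In particular, $\dot G\in\mathfrak g$.

Let $\Xi_{ef}=\mathbf 1\{f\in A_e\}$. Along $\Xi G\in\mathfrak g$, the weight at position $(j,e)$ has derivative $\sum_{f\in A_e}(Gx_j)_f$. The summands are nonnegative. By (2), they are the entries of an invertible block of $G$ applied to the restriction of $x_j$ to $A_e$. So the derivative is positive whenever $(j,e)\notin F^0$.

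Move $G$ slightly along $\Xi G+C\dot G$, with $C$ large. All entries outside $F^0$ are then positive. Multiplying the new $G$ on the left by $\operatorname{diag}(\mathbf 1^TG^{-1})$, which is close to $I$, restores the column sums. We obtain a factorization $\vartheta_1=(P_1,\Theta_1)\in U$ whose zero set is $F^0$.

**Step 2: the volume bound.** For $\gamma\in\Gamma_h$ with entries in $[0,\delta]$, put
$$\tilde G=I+\gamma-\operatorname{diag}(\mathbf 1^T\gamma),\qquad\vartheta(\gamma)=(P_1\tilde G^{-1},\tilde G\Theta_1).$$
For small $\delta$, the matrix $\tilde G$ is nonnegative. Its inverse vanishes at $(e,f)$ unless $f\in R_e$, so the signatures keep their supports. Thus $\vartheta(\gamma)$ is a factorization in $U$, and $\gamma\mapsto\vartheta(\gamma)$ is bi-Lipschitz.

A fixed parameter lies within $\epsilon$ of $\vartheta(\gamma)$ only for a set of $\gamma$ of volume $O(\epsilon^{r_h})$. By Fubini's theorem, the mass in the lemma is at least
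$$c\,\epsilon^{-r_h}\int\Pi\big(\mathrm{Ball}(\vartheta(\gamma),\epsilon)\big)\,d\gamma\ \ge\ c\,\epsilon^{d_0+\nu-r_h}\int\prod_{z\in F^0}(\vartheta_z(\gamma)+\epsilon)^{-t_z}\,d\gamma.\tag{13}$$

Choose powers of two with $\delta\ge u_1\ge\dots\ge u_h\ge\epsilon$. Let the coordinates of $\Gamma_0$ range over $[0,\delta]$, and let those that first appear in $\Gamma_k$ range over $(u_k/2,u_k]$. These choices give at least $c\log^h(1/\epsilon)$ disjoint boxes.

If $(j,e)\in F^k$ and $f\in A_e^k$, then (2) gives $(\Theta_1)_{fj}=0$. On each box, the entries in $F^h$ therefore vanish, and those in $F^{k-1}\setminus F^k$ are $O(u_k)$. The box contributes at least
$$c\,\epsilon^{-t(F^h)}\prod_{k=1}^hu_k^{\,r_k-r_{k-1}-t(F^{k-1})+t(F^k)}$$
to the last integral in (13). By (12), every exponent in the product is zero, and $d_0+\nu-r_h-t(F^h)=d_0-s^*$. Summing over the boxes proves the lemma. ∎
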